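# Identification and Secure Identification over Multi-Antenna Gaussian Channels with Distributed Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The identification capacity of a multiple-input multiple-output (MIMO) Gaussian channel equals its Shannon capacity when one randomized encoder drives all antennas. We ask what remains when the antennas, or the eigenchannels, have separate encoders. Every encoder knows the identity and has a nonzero channel to the receiver, but it sees only some of finitely many independent random seeds, each of a given positive or infinite rate. Under a total power constraint, we determine the identification capacity for every such sharing pattern and prove a strong converse. The capacity is the largest rate at which the seeds known to *one single encoder* can be delivered to the receiver. In particular, independently randomized eigenchannels achieve at most the capacity of the strongest one.

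We also determine the secure identification capacity in three cases. If the seeds connect all encoders, the Ahlswede–Zhang dichotomy holds, with the same criterion as for a single encoder. If the connected groups of encoders reach the eavesdropper in orthogonal subspaces, we obtain a formula which shows that the dichotomy can fail. If the eavesdropper has fewer antennas than the sender, secrecy costs no rate for almost every eavesdropper matrix, even without shared randomness.

## 1 Introduction

### 1.1 Motivation

In the identification problem of Ahlswede and Dueck [1], the receiver picks an identity and has to decide whether it was the one sent. With a randomized encoder, about $2^{2^{nC}}$ identities can be handled in $n$ channel uses, where $C$ is the Shannon capacity [1, 3]. The same holds for the Gaussian channel [5]. Ahlswede and Zhang [4] added an eavesdropper and found a dichotomy: the secure identification capacity is $C$ if the secrecy capacity is positive, and zero otherwise.

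Labidi, Deppe and Boche [6] proved this dichotomy for the scalar Gaussian wiretap channel. They also treated the MIMO channel without an eavesdropper. They split it into eigenchannels, showed that the sum of their identification capacities is achievable, and concluded that signal processing and coding can be separated as in message transmission.

Message transmission allows a further separation. Each eigenchannel can have its own encoder, and the antennas can even stand at different sites, provided that every site knows the message. Is the same true for identification? The usual construction [2, 6] sends a long random string, followed by a short color that depends on the identity and on the *whole* string. Separate encoders can send parts of the string, but possibly none of them knows enough to compute the color. One might hope that another construction avoids the problem, since every encoder knows the identity.

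We therefore ask which encoders have to share randomness, and how much, in order to achieve a given identification rate, with or without secrecy.

### 1.2 Contributions

We allow any finite family of independent seeds. Each has a prescribed rate and is known to a prescribed set of encoders. We assume throughout that each encoder has a seed and a nonzero channel to the receiver.

Theorem 3 gives the identification capacity, with a strong converse. It shows that the rate is a local quantity: only the seeds of one encoder count. For example, if the eigenchannels form a chain in which only neighbors share randomness, the identification capacity is at most the joint capacity of the best three consecutive eigenchannels.

Theorem 4 shows that secrecy, in contrast, spreads along any chain of seeds. If the encoders are connected, the dichotomy holds even when no seed is known to all of them. If they are not, the secure identification capacity can lie strictly between zero and the identification capacity. In the disconnected case we determine it for two classes of eavesdroppers. The general disconnected case is left open.

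To our knowledge this model has not been studied; see [7] for a recent survey. The closest results concern identification over multiple-access channels [8, 9], where each sender has its own identity and its own private randomness. In [10], correlated randomness is available to sender and receiver, whereas our receiver knows no seed. For secure *transmission*, the effect of common randomness between two relays is studied in [11]. For a single encoder, Theorem 4(a) is the MIMO dichotomy, a topic proposed for future work in [6]. That special case can also be derived from the method of [6] and the MIMO secrecy capacity [12].

The main difficulty is the converse. As in [3], we bound the number of identities by describing their output distributions. The description must consist of one table per encoder, although the contributions of the individual seeds to the information density need not concentrate. Lemma 2 is a resolvability bound designed for this situation.

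The proofs borrow several ideas. Lemma 2 uses Haldane's inverse sampling estimator [13] on index sets like those of multi-index Monte Carlo methods [14]. Lemma 3 removes a low-dimensional subspace and covers it with a broad Gaussian, a device also used in [15]. Covariance decompositions along independent sources appear in [16]. The secure scheme combines the coloring construction [2, 4], Chaum's zero-sum masks [17], and periodically modulated densities in the spirit of [18].

### 1.3 Outline

Section 2 contains the model and two classical tools. Section 3 states the main theorems and proves their direct and converse parts. Section 4 applies them to eigenchannels, and Section 5 concludes. Two lemmas used in the converse are proved in the Appendix.

## 2 Preliminaries

### 2.1 Notation

We write $[k]=\{1,\dots,k\}$, and $\log$ has base 2. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. For numbers or matrices $K_e$, we put $K(T)=\sum_{e\in T}K_e$. The total variation distance is $d(\cdot,\cdot)$. We will use the bound
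$$d\big(\mathcal N(x,\mathbf I),\mathcal N(x',\mathbf I)\big)\le\|x-x'\|.\tag{1}$$
"With high probability" means with probability tending to one as $n\to\infty$, uniformly over the inputs under consideration.

### 2.2 Channel Model

Over $n$ channel uses, the receiver Bob and the eavesdropper Eve observe
$$Y=HX+\Xi,\qquad Z=GX+\Xi'.$$
Here $X\in\mathbb R^{N_T\times n}$ is the input. The matrices $H\in\mathbb R^{N_R\times N_T}$ and $G\in\mathbb R^{N_E\times N_T}$ are fixed and known to everyone. The noise entries are independent standard Gaussians. The power constraint is $\|X\|^2\le nP$ with $P>0$. For $K\succeq0$ let
$$\psi(K)=\tfrac12\log\det(\mathbf I+HKH^{\mathsf T}).$$
Bob's Shannon capacity is $C=\max_{\operatorname{tr}K\le P}\psi(K)$.

The rows of $X$ are partitioned among $m$ encoders. Encoder $v$ controls the rows $X_v$, and $H_v,G_v$ denote the corresponding columns of $H,G$. The same notation is used for sets of encoders. A complex antenna is represented by two rows of the same encoder.

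**Definition 1.** A *sharing pattern* consists of nonempty sets $A_1,\dots,A_k\subset[m]$ and rates $\rho_1,\dots,\rho_k\in(0,\infty]$. The seeds $S_1,\dots,S_k$ are independent of each other and of the noise. Seed $S_e$ consists of $\lfloor n\rho_e\rfloor$ independent fair bits, infinitely many if $\rho_e=\infty$. It is known only to the encoders in $A_e$. We put $E_v=\{e:v\in A_e\}$.

Private randomness is a seed with $|A_e|=1$. Two encoders are *neighbors* if they have a seed in common. The connected components of the resulting *sharing graph* are called *clusters*.

**Standing assumption.** For every encoder $v$, we have $H_v\ne0$ and $E_v\neq\emptyset$.

### 2.3 Definitions and Auxiliary Results

**Definition 2.** An *input* is a tuple of measurable maps $X_v=f_v(S_{E_v})$, $v\in[m]$. An $(n,N,\lambda_1,\lambda_2)$ *identification code* assigns to each $i\in[N]$ a decoding set $\mathcal D_i$ and an input that satisfies the power constraint for all seed values. If $W_i$ is Bob's output distribution under identity $i$, we require
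$$W_i(\mathcal D_i^c)\le\lambda_1,\qquad W_j(\mathcal D_i)\le\lambda_2\quad(j\ne i).$$
The code has *leakage at most* $\delta$ if Eve's output distributions satisfy $d(V_i,V_j)\le\delta$ for all $i,j$.

This is the secrecy requirement of [4, 6]. Let $N(n,\lambda_1,\lambda_2)$ and $N_S(n,\lambda_1,\lambda_2,\delta)$ be the largest code sizes without and with it.

**Definition 3.** The identification capacity $C_{ID}$ is the supremum of all $R\ge 0$ such that, for every $\lambda>0$, we have $N(n,\lambda,\lambda)\ge2^{2^{nR}}$ for all large $n$. The secure identification capacity $C_{SID}$ is defined likewise from $N_S(n,\lambda,\lambda,\lambda)$. An empty supremum is zero.

For comparison, encoders that all know a message can transmit it at any rate below $C$ under every sharing pattern, because they need no randomness.

We use the random coding theorem for the Gaussian vector multiple-access channel and the rank formula for polymatroids.

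**Theorem 1** [19]. *Let $K_e\succeq0$ and $R_e\ge0$ be indexed by a finite set, with $R(T)<\psi(K(T))$ whenever $R(T)>0$. For each $e$, draw independently $2^{\lfloor nR_e\rfloor}$ codewords $U_e(\cdot)$ with i.i.d. $\mathcal N(0,K_e)$ columns. Then independent uniform indices $J_e$ can be decoded from $H\sum_eU_e(J_e)+\Xi$ with an error probability whose average over the codebooks tends to zero.*

**Theorem 2** [20]. *Let $f$ be a nondecreasing submodular function on the subsets of a finite set $E$, with $f(\emptyset)=0$, and let $\rho_e\in[0,\infty]$. Then*
$$\max\{R(E):0\le R_e\le\rho_e,\ R(T)\le f(T)\ \forall T\}=\min_{T\subset E}\big[f(T)+\rho(E\setminus T)\big].$$

Theorem 2 applies to $f(T)=\psi(K(T))$, because $\psi(K+K')-\psi(K)$ is nonnegative and nonincreasing in $K$.

## 3 Identification with Distributed Randomness

For an encoder $v$, let $\mathcal K_v$ be the set of families $\mathbf K=(K_e)_{e\in E_v}$ of positive semidefinite $N_T\times N_T$ matrices with two properties: $K_e$ vanishes outside the rows and columns of the encoders in $A_e$, and $\operatorname{tr}K(E_v)\le P$. Define
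$$F_T(\mathbf K)=\psi(K(T))+\rho(E_v\setminus T),\qquad C_v=\max_{\mathbf K\in\mathcal K_v}\ \min_{T\subset E_v}F_T(\mathbf K).\tag{2}$$
This is a concave maximization, and $0<C_v\le C$. By Theorem 2, $C_v$ is the largest sum rate of a Gaussian multiple-access channel whose users are the seeds of $v$. User $e$ transmits from the antennas of $A_e$ at a rate of at most $\rho_e$.

**Theorem 3.** *For every sharing pattern and all $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$,*
$$\lim_{n\to\infty}\frac1n\log\log N(n,\lambda_1,\lambda_2)=C_{ID}=\max_{v\in[m]}C_v.$$

Call a cluster $\Gamma$ *advantaged* if $\|H_\Gamma x\|>\|G_\Gamma x\|$ for some $x$.

**Theorem 4.**

*(a) If the sharing graph is connected, then*
$$C_{SID}=\begin{cases}C_{ID}&\text{if }H^{\mathsf T}H\not\preceq G^{\mathsf T}G,\\[2pt]0&\text{if }H^{\mathsf T}H\preceq G^{\mathsf T}G.\end{cases}$$

*(b) More generally, if $G_\Gamma^{\mathsf T}G_{\Gamma'}=0$ for all distinct clusters $\Gamma,\Gamma'$, then*
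$$C_{SID}=\max\{C_v:\ v\text{ lies in an advantaged cluster}\},$$
*where an empty maximum is zero.*

*(c) If $N_E<N_T$, then for each $H$ and Lebesgue-almost every $G$, we have $C_{SID}=C_{ID}$ for every sharing pattern.*

The condition $H^{\mathsf T}H\not\preceq G^{\mathsf T}G$ says exactly that the MIMO wiretap channel with a single encoder has positive secrecy capacity [12].

### 3.1 Optimal Secure Coding Scheme

The color will be known to only one encoder, while Bob's advantage over Eve may appear only when all antennas act together. The next lemma shows how the other encoders can help to hide a bit that they do not know.

Call $\varepsilon\in\{-1,0,1\}^m$ *admissible* if it is constant on every cluster. For $u\in\mathbb R^{N_R}$, put $\omega_a=H_a^{\mathsf T}u$ and $\omega^\varepsilon=(\varepsilon_a\omega_a)_{a\in[m]}\in\mathbb R^{N_T}$.

**Lemma 1.** *Suppose that there is a vector $u$ with $\omega_a\neq0$ for all $a$, such that every nonzero admissible $\varepsilon$ satisfies*
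$$\langle\omega^\varepsilon,x\rangle>\|u\|\,\|Gx\|\quad\text{for some }x=x^\varepsilon.\tag{3}$$
*Then for every encoder $v$ and every $\eta>0$, there is a scheme that sends a bit $b$ known only to $v$, using finitely many channel uses and finitely many seed bits, with the following properties. Bob errs with probability at most $\eta$ for each $b$, and Eve's two output distributions are within distance $\eta$.*

*Proof.* By (3) and the Cauchy–Schwarz inequality, there is $\kappa>1$ such that, for all large $\sigma$ and all nonzero admissible $\varepsilon$,
$$(\omega^\varepsilon)^{\mathsf T}(\sigma^{-2}\mathbf I+G^{\mathsf T}G)^{-1}\omega^\varepsilon\ \ge\ \frac{\langle\omega^\varepsilon,x^\varepsilon\rangle^2}{\sigma^{-2}\|x^\varepsilon\|^2+\|Gx^\varepsilon\|^2}\ \ge\ \kappa\|u\|^2.\tag{4}$$
This is homogeneous in $u$, so we may rescale $u$ without changing $\kappa$. In this proof, $o(1)$ refers to $\sigma\to\infty$ with $u$ fixed.

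*One channel use.* Choose an oriented spanning tree in each cluster. The two ends of each tree edge read a uniform phase in $\{0,\frac\pi2,\pi,\frac{3\pi}2\}$ from two fresh bits of a common seed. Let $\theta_a$ be the sum of the phases leaving $a$ minus the sum of those entering $a$, with $\pi b$ added if $a=v$. Given the phases, the encoders draw their symbols independently, with densities proportional to
$$g_a(x_a)\big(1+\cos(\langle\omega_a,x_a\rangle-\theta_a)\big),\tag{5}$$
where $g_a$ is the density of $\mathcal N(0,\sigma^2\mathbf I)$. The integral of (5) is $1+\exp(-\sigma^2\|\omega_a\|^2/2)\cos\theta_a=1+o(1)$.

Expand the product of the functions (5) into exponentials indexed by $\varepsilon\in\{-1,0,1\}^m$. Averaging over the phase of an edge $aa'$ removes every term with $\varepsilon_a\neq\varepsilon_{a'}$. Hence the input density is within $o(1)$ in $L^1$ of
$$g(x)\sum_{\varepsilon\text{ admissible}}2^{-|\varepsilon|}(-1)^{b\varepsilon_v}\exp(\mathrm i\langle\omega^\varepsilon,x\rangle),\tag{6}$$
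where $g=\prod_ag_a$ and $|\varepsilon|$ counts the nonzero entries of $\varepsilon$.

*Bob.* He computes $\cos\langle u,y\rangle$. Its mean given $x$ is $\exp(-\|u\|^2/2)\cos\langle\omega^{\mathbf 1},x\rangle$, where $\mathbf 1=(1,\dots,1)$. When this is integrated against (6), all terms except $\varepsilon=\pm\mathbf 1$ tend to zero. The mean is therefore $(-1)^b\mu+o(1)$, where
$$\mu=2^{-m}\exp(-\|u\|^2/2).$$
Repeat the transmission independently $t=\lceil2/(\eta\mu^2)\rceil$ times, and let Bob decide by the sign of the sum. By Chebyshev's inequality, he errs with probability at most $\eta/2+o(1)$.

*Eve.* Let $q$ be her output density for the Gaussian input $g$. For that input, the posterior distribution of $x$ is Gaussian with covariance $(\sigma^{-2}\mathbf I+G^{\mathsf T}G)^{-1}$. By (4), its characteristic function at a nonzero admissible $\omega^\varepsilon$ has modulus at most $\exp(-\kappa\|u\|^2/2)$. Her channel therefore maps (6) to a function $q(1+\beta_b)$ with
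$$|\beta_b|\le2^m\exp(-\kappa\|u\|^2/2),\qquad\int q\beta_b=o(1).$$
Expanding the square gives
$$\int q^{\otimes t}\Big(\prod_{l=1}^t(1+\beta_b(z_l))-1\Big)^2\le\big(1+4^m\exp(-\kappa\|u\|^2)\big)^t-1+o(1).$$
Since $\kappa>1$, we have $t\exp(-\kappa\|u\|^2)\to0$ as $\|u\|\to\infty$. Choose first $\|u\|$ large and then $\sigma$ large. By Cauchy–Schwarz, both of Eve's distributions are then within $\eta/4$ of $q^{\otimes t}$. Bob's error probability is less than $3\eta/4$.

*Finitely many bits.* Replace each of the finitely many distributions (5) by a finitely supported one with dyadic weights that is close to it in Wasserstein-1 distance. By (1), the output distributions change arbitrarily little. Each encoder samples its symbols from finitely many bits of one of its seeds, reserved for it alone. ∎

**Direct parts of Theorems 3 and 4.** Fix an encoder $v$ that has bit schemes as in the conclusion of Lemma 1. We show that every $R<C_v$ is securely achievable.

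Take a maximizer in (2) and shrink it slightly, so that $\operatorname{tr}K(E_v)<P$ and $\min_TF_T(\mathbf K)>R$. Take an optimal rate vector from Theorem 2 and shrink it slightly too. This gives rates $R_e<\rho_e$, $e\in E_v$, which satisfy the hypothesis of Theorem 1 and have sum greater than $R$.

*First block.* Let $J_e$ be the first $\lfloor nR_e\rfloor$ bits of $S_e$. The tuple $J=(J_e)_{e\in E_v}$ is known to $v$, and for large $n$ it is uniform on $M\ge2^{nR}$ values. Each encoder $a$ sends its rows of $\sum_eU_e(J_e)$. It can do so because $U_e$ vanishes on those rows unless $a\in A_e$.

To enforce the power constraint, let $P_a$ be the trace of the diagonal block of $K(E_v)$ that belongs to $a$. Choose $\zeta>0$ with $\sum_a(P_a+\zeta)<P$. Encoder $a$ sends zero instead whenever its energy would exceed $n(P_a+\zeta)$. By the law of large numbers and Theorem 1, there are codebooks for which Bob decodes $J$ with error probability $o(1)$. This block does not depend on the identity.

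*Second block.* Let $L=2^\ell$. By Hoeffding's inequality, a random map $[M]\to[L]$ agrees with a given one in more than $2M/L$ places with probability at most $\exp(-2M/L^2)$. Greedy selection thus yields at least $\exp(2M/L^2)$ colorings $\chi_i:[M]\to[L]$, any two of which agree in at most $2M/L$ places.

For identity $i$, encoder $v$ sends the $\ell$ bits of $\chi_i(J)$ by $\ell$ runs of the bit scheme with fresh seed bits. The length, energy and number of seed bits of this block do not depend on $n$, so all constraints hold for large $n$. Bob accepts $i$ if the decoded color equals the value of $\chi_i$ at the decoded index.

The error probabilities are at most $\ell\eta+o(1)$ and $2/L+\ell\eta+o(1)$. Given $J$, Eve's distributions for two identities are within $\ell\eta$, so the leakage is at most $\ell\eta$. Choosing $\ell$ large and then $\eta$ small proves that $R$ is achievable.

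It remains to supply the bit schemes.

- Let $v$ lie in an advantaged cluster $\Gamma$. Silence the other clusters and apply Lemma 1 to $(H_\Gamma,G_\Gamma)$. The only nonzero admissible vectors are $\pm\mathbf 1$. If $\|H_\Gamma x\|>\|G_\Gamma x\|$, then $u=H_\Gamma x$ satisfies (3) with $x^{\pm\mathbf 1}=\pm x$. A small perturbation of $u$ preserves (3) and makes every $H_a^{\mathsf T}u$ nonzero. This proves the direct parts of Theorem 4(a) and (b).
- With $G=0$, every cluster is advantaged. This proves the direct part of Theorem 3.
- Let $N_E<N_T$, and fix $u$ with all $\omega_a\neq0$. For almost every $G$, the row space of $G$ contains none of the finitely many nonzero vectors $\omega^\varepsilon$, $\varepsilon\in\{-1,0,1\}^m$. Then (3) holds with suitable $x^\varepsilon\in\ker G$, whatever the sharing pattern. This proves the direct part of Theorem 4(c). ∎

### 3.2 Characterization of the Optimal Rate

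Fix an input, and let $w(y|s)$ be Bob's output density when the seeds have values $s=(s_1,\dots,s_k)$. For $U\subset[k]$ and $e\in[k]$, put
$$p_U=p_U(y|s_U)=\mathbb E\big[w(y|S)\mid S_U=s_U\big],\qquad r_e=\frac{p_{[e]}}{p_{[e-1]}}.$$
Thus $p_\emptyset$ is Bob's output density and $p_{[k]}=w$. Inside probabilities, these functions are evaluated at the true seeds and the true output.

For each $e$, draw independent copies $s_e^{(1)},s_e^{(2)},\dots$ of $S_e$, independently across $e$. For $j\in\mathbb N^k$, write $s^{(j)}=(s_1^{(j_1)},\dots,s_k^{(j_k)})$. A *down-set* in $\mathbb N^k$ is a set that is closed under decreasing coordinates. The following two lemmas are proved in the Appendix.

**Lemma 2.** *Let $\mathcal J\subset\mathbb N^k\cap[1,M]^k$ be a down-set, where $M\ge1$. Let $c\ge3$ be an integer and let $B\ge1$. There is a function $\Psi$, depending only on $\mathcal J$ and $c$, such that for every input the estimate*
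$$\hat p(y)=\Psi\big((w(y|s^{(j)}))_{j\in\mathcal J}\big)$$
*satisfies*
$$\mathbb E\int|\hat p-p_\emptyset|\,dy\le\Pr\big[(\lceil Br_e\rceil)_{e\in[k]}\notin\mathcal J\big]+\frac{k(k+1)}{\sqrt{c-2}}+\frac{kc(1+\ln M)}B.$$

The lemma requires no concentration of the individual $r_e$. The random vector $(\lceil Br_e\rceil)_e$ only has to lie somewhere in $\mathcal J$.

**Lemma 3.** *Consider inputs in which each cluster has energy at most $nP$ for all seed values. For every encoder $v$ and every $\zeta>0$, with high probability,*
$$\prod_{e\in E_v}r_e\le2^{n(C_v+\zeta)}.$$

Together they bound the number of distinguishable output distributions.

**Lemma 4.** *Let $\emptyset\neq\mathcal A\subset[m]$ and $\eta>0$. Consider $N\ge2$ inputs in which each cluster has energy at most $nP$, and which all use the same maps at the encoders outside $\mathcal A$. If Bob's output distributions have pairwise distance at least $\eta$, then*
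$$\frac1n\log\log N\le\max_{v\in\mathcal A}C_v+o(1),$$
*uniformly over such families.*

*Proof.* For $v\in\mathcal A$, round the entries of $X_v$ toward zero to multiples of $1/n$. This does not increase the energy. By (1), it changes each output distribution by $O(n^{-1/2})$. Each such $X_v$ now takes values in a fixed set of size $2^{O(n\log n)}$.

Fix $\zeta>0$. Put $M_v=2^{n(C_v+2\zeta)}$, $M=\max_vM_v$, $c=n$, $B=n^3$, and
$$\mathcal J=\Big\{j\in\mathbb N^k:\ \prod_{e\in E_v}j_e\le M_v\ \text{ for all }v\in[m]\Big\}.$$
Since $\mathbb E[1/r_e]=1$, we have $Br_e\ge1$ with high probability, and then $\lceil Br_e\rceil\le2Br_e$. By Lemma 3, $(\lceil Br_e\rceil)_e\in\mathcal J$ with high probability. So the bound in Lemma 2 is $o(1)$, uniformly over the $N$ inputs.

Use the same seed samples for all inputs. By averaging and Markov's inequality, we can fix the samples so that at least $N/2$ inputs satisfy $\int|\hat p-p_\emptyset|=o(1)$. For large $n$, these inputs have distinct estimates $\hat p$.

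Within the family, $\hat p$ is determined by one table for each $v\in\mathcal A$. This table lists $f_v\big((s_e^{(j_e)})_{e\in E_v}\big)$ for all tuples with $\prod_{e\in E_v}j_e\le M_v$. There are at most $M_v(1+\ln M_v)^{k-1}$ such tuples. Hence
$$\log\frac N2\le O(n\log n)\sum_{v\in\mathcal A}M_v(1+\ln M_v)^{k-1}.$$
Since $\zeta$ is arbitrary, the lemma follows. ∎

**Converse part of Theorem 3.** An identification code satisfies $d(W_i,W_j)\ge1-\lambda_1-\lambda_2$ for $i\neq j$. Apply Lemma 4 with $\mathcal A=[m]$. ∎

**Converse part of Theorem 4.** Part (c) follows from $C_{SID}\le C_{ID}$, and (a) is the case of (b) with one cluster. To prove (b), take a code whose error probabilities and leakage are at most $\lambda<1/(2m+2)$.

Let $\Gamma$ be a cluster that is not advantaged. Since $\|H_\Gamma x\|\le\|G_\Gamma x\|$ for all $x$, there is a linear contraction $D$ with $DG_\Gamma=H_\Gamma$ that vanishes on the orthogonal complement of the range of $G_\Gamma$. The hypothesis of (b) gives $DG_{\Gamma'}=0$ for every other cluster. By adding independent Gaussian noise of covariance $\mathbf I-DD^{\mathsf T}$ to the columns of $DZ$, Eve obtains a matrix distributed as $H_\Gamma X_\Gamma+\Xi$. Hence the distributions of $H_\Gamma X_\Gamma+\Xi$ under any two identities are within $\lambda$.

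Different clusters use disjoint sets of seeds, so their signals are independent. Consequently, changing the identity used by $\Gamma$ alone changes Bob's distribution by at most $\lambda$, whatever maps the other clusters use.

Let $W_i'$ be Bob's distribution when the advantaged clusters use identity $i$ and all others use identity 1. Changing one cluster at a time gives $d(W_i,W_i')\le m\lambda$. Therefore
$$d(W_i',W_j')\ge1-(2m+2)\lambda>0\qquad(i\ne j).$$
If no cluster is advantaged, all $W_i'$ coincide, so $N=1$. Otherwise, let $\mathcal A$ be the union of the advantaged clusters. Each cluster still has energy at most $nP$ in the modified inputs, so Lemma 4 gives the claim. ∎

**Remark 1.** Theorem 4(a) and (c) also hold for fixed $\lambda_1,\lambda_2,\delta>0$ with $\lambda_1+\lambda_2+\delta<1$. In the positive cases this follows from the strong converse in Theorem 3. In the zero case of (a), the argument above gives $d(W_i,W_j)\le\delta$, so $N_S=1$ for every $n$.

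## 4 Identification over Separately Encoded Eigenchannels

We return to the signal processing scheme of [6]. After the singular value decomposition, the channel matrix is $H=\operatorname{diag}(h_1,\dots,h_m)$ with $h_1\ge\dots\ge h_m>0$. Give each eigenchannel its own encoder. Let $\tilde P_l=\max(0,\mu-h_l^{-2})$ be the waterfilling powers, so that $C=\sum_l\frac12\log(1+h_l^2\tilde P_l)$.

**Corollary 1.** *Suppose that every encoder has a private seed of infinite rate.*

*(i) If there are no other seeds, then $C_{ID}=\frac12\log(1+h_1^2P)$.*

*(ii) If all seeds have infinite rate, then $C_v$ is the waterfilling capacity, with power $P$, of eigenchannel $v$ together with its neighbors.*

*(iii) If there is one further seed, of rate $\rho$ and known to all encoders, then $C_{ID}=C$ if and only if*
$$\rho\ \ge\ \sum_{l=2}^m\tfrac12\log(1+h_l^2\tilde P_l).$$

*Proof.* In (ii), only $T=E_v$ gives a finite value in (2). The matrix $K(E_v)$ is supported on $v$ and its neighbors, and every nonnegative diagonal matrix with this support and trace at most $P$ can occur. Hadamard's inequality shows that a diagonal matrix is optimal. This proves (ii), and (i) is a special case.

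In (iii), let $K=K(E_v)$, and let $p$ be the power given to the private seed of $v$. The objective in (2) is
$$\min\{\psi(K),\ \rho+\tfrac12\log(1+h_v^2p)\}.$$
By strict concavity, $\psi(K)=C$ only for $K=\operatorname{diag}(\tilde P_l)$. For this $K$, the feasible values of $p$ are $0\le p\le\tilde P_v$. Finally, $h_v^2\tilde P_v$ is largest for $v=1$. ∎

By (ii), the sum rate of [6] is attained by a star with seeds of infinite rate, in which one encoder sees the randomness of all the others and computes the color. By (i), no code with independently randomized eigenchannels attains it once waterfilling uses more than one of them.

**Example 1 (failure of the dichotomy).** Let $H=\operatorname{diag}(2,1)$ and $G=\operatorname{diag}(3,0)$, with private seeds of infinite rate only. Only the second encoder is advantaged, so
$$0<C_{SID}=\tfrac12\log(1+P)<\tfrac12\log(1+4P)=C_{ID}.$$
By Theorem 4(a), a common seed of any positive rate raises $C_{SID}$ to at least $\frac12\log(1+4P)$.

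**Remark 2.** The orthogonality hypothesis of Theorem 4(b) cannot be dropped. Take $H=\mathbf I_2$, private seeds only, and $G=(g_1\ \ g_2)$ with $g_1,g_2>1$. Neither encoder is advantaged, but Theorem 4(c) gives $C_{SID}=C_{ID}>0$ for almost all such $G$.

## 5 Conclusions

We have determined the identification capacity of MIMO Gaussian channels whose encoders share the identity but only part of their randomness. For encoders that can all be heard by the receiver, the rate is set by the seeds of a single encoder, while a connected sharing graph suffices for the secure identification dichotomy. Thus the antennas or eigenchannels can be encoded separately without loss for transmission, but in general not for identification.

For a disconnected sharing graph and an arbitrary eavesdropper matrix, the formula in Theorem 4(b) remains a lower bound on $C_{SID}$, and $C_{ID}$ is an upper bound. We have not determined the exact value in this generality.

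## A Appendix

### A.1 Proof of Lemma 2

**A monotone estimator of the mean.** For a nonnegative sequence $a=(a_l)_{l\ge1}$ and $\alpha>0$, let $\tau_\alpha(a)$ be the index of the $c$-th term that exceeds $\alpha$, or $\infty$ if there is none. Define
$$\Lambda(a)=\int_0^\infty\frac{c-1}{\tau_\alpha(a)-1}\,d\alpha.$$
This is nondecreasing in every term of $a$.

Suppose that the $a_l$ are i.i.d. with finite mean, and put $\pi=\Pr[a_1>\alpha]$. If $\pi>0$, then $\Pr[\tau_\alpha=t]=\binom{t-1}{c-1}\pi^c(1-\pi)^{t-c}$. Summing over $t$ gives
$$\mathbb E\,\frac{c-1}{\tau_\alpha-1}=\pi,\qquad\mathbb E\,\frac{(c-1)(c-2)}{(\tau_\alpha-1)(\tau_\alpha-2)}=\pi^2.$$
Both identities also hold for $\pi=0$. So the integrand of $\Lambda$ has mean $\pi$ and variance at most $\pi^2/(c-2)$. With $\gamma=(c-2)^{-1/2}$, integration over $\alpha$ yields
$$\mathbb E\Lambda(a)=\mathbb Ea_1,\qquad\mathbb E|\Lambda(a)-\mathbb Ea_1|\le\gamma\,\mathbb Ea_1.\tag{7}$$

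We also need a deterministic property. Let $\theta>0$ and $0\le a_l\le M\theta$. Suppose that a nonnegative sequence $a'$ satisfies $a'_l\ge a_l$ whenever $l\le a_l/\theta$. Then
$$\Lambda(a')\ge\Lambda(a)-c\theta(1+\ln M).\tag{8}$$
Indeed, if $\tau_\alpha(a)\le\alpha/\theta$, then the first $c$ terms of $a$ that exceed $\alpha$ all satisfy $l\le a_l/\theta$, so $\tau_\alpha(a')\le\tau_\alpha(a)$. If $\tau_\alpha(a)>\alpha/\theta$, the integrand of $\Lambda(a)$ is at most $c/\tau_\alpha(a)\le\min(1,c\theta/\alpha)$. That integrand vanishes for $\alpha\ge M\theta$. Finally, $\int_0^{M\theta}\min(1,c\theta/\alpha)\,d\alpha\le c\theta(1+\ln M)$.

**The estimate.** Fix $y$, and apply $\Lambda$ to one seed at a time. Start from
$$\Phi_k(s)=w(y|s),\qquad\hat\Phi_k(s;j)=w(y|s)\,\mathbb 1\{j\in\mathcal J\}.$$
For $e=k,\dots,1$, define
$$\Phi_{e-1}(s_{<e})=\Lambda\Big(\big(\Phi_e(s_{<e},s_e^{(l)})\big)_{l\ge1}\Big),$$
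$$\hat\Phi_{e-1}(s_{<e};j_{<e})=\Lambda\Big(\big(\hat\Phi_e(s_{<e},s_e^{(l)};j_{<e},l)\big)_{l\ge1}\Big).$$
Put $\hat p(y)=\hat\Phi_0$. This has the form required in the lemma.

By monotonicity, $\hat\Phi_e\le\Phi_e$. Since $\mathcal J$ is a down-set, $\hat\Phi_e$ is nonincreasing in $j_e$, and it vanishes for $j_e>M$. The functions $\Phi_e$ and $\hat\Phi_e$ involve only the samples of seeds $e+1,\dots,k$. Conditionally on those samples, the sequence that defines $\Phi_{e-1}$ is i.i.d. So (7) and downward induction give
$$\mathbb E\Phi_e=p_{[e]},\qquad\mathbb E|\Phi_e-p_{[e]}|\le(k-e)\gamma\,p_{[e]},\tag{9}$$
where the expectation is over the samples.

**The loss caused by restricting to $\mathcal J$.** Let $\nu_e=\lceil Br_e\rceil$, which is a function of $s_{\le e}$ and $y$. Put
$$g_e(s_{\le e})=\mathbb E\,\hat\Phi_e(s_{\le e};\nu_{\le e}).$$
Fix $e$, $s_{<e}$ and the samples of the later seeds. Let $\theta=p_{[e-1]}/B$. With $s_e=s_e^{(l)}$, define
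$$a_l=\min\{\hat\Phi_e(s_{\le e};\nu_{\le e}),\,p_{[e]}\},\qquad a'_l=\hat\Phi_e(s_{\le e};\nu_{<e},l).$$
The $a_l$ are i.i.d., and $a_l/\theta\le Br_e\le\nu_e$. If $a_l>0$, then $\nu_e\le M$, so $a_l\le M\theta$. If $l\le a_l/\theta$, then $l\le\nu_e$, so $a_l'\ge a_l$. Thus (8) applies. Moreover, $\hat\Phi_e\le\Phi_e$ implies
$$a_l\ge\hat\Phi_e(s_{\le e};\nu_{\le e})-|\Phi_e-p_{[e]}|.$$
Taking expectations and using (7)–(9), we obtain
$$g_{e-1}(s_{<e})\ge\mathbb E\,g_e(s_{<e},S_e)-\Big(k\gamma+\frac{c(1+\ln M)}B\Big)p_{[e-1]}.$$
Average over $s_{<e}$, integrate over $y$, and sum over $e$. Since $\int\mathbb Eg_k(S)\,dy=\Pr[\nu\in\mathcal J]$, this gives
$$\mathbb E\int\hat p\,dy\ge\Pr[\nu\in\mathcal J]-k^2\gamma-\frac{kc(1+\ln M)}B.$$
Finally, $|\hat p-p_\emptyset|\le(\Phi_0-\hat p)+|\Phi_0-p_\emptyset|$. By (9), the expected integral of the right side is at most $1-\mathbb E\int\hat p\,dy+k\gamma$. The lemma follows. ∎

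### A.2 Proof of Lemma 3

**Step 1: conditioning on the other seeds.** For $e\in E_v$, let $U=[e-1]$ and $U'=U\cup([k]\setminus E_v)$. For fixed $y$ and given $S_U$, the variables $p_{U\cup\{e\}}$ and $p_{U'}$ are independent under the seed distribution, and both have mean $p_U$. Hence
$$\mathbb E\left[r_e\,\frac{p_{U'}}{p_{U'\cup\{e\}}}\right]=\int\mathbb E_S\left[\frac{p_{U\cup\{e\}}\,p_{U'}}{p_U}\right]dy=1.$$
By Markov's inequality, $r_e\le n\,p_{U'\cup\{e\}}/p_{U'}$ with high probability. These ratios telescope as $e$ runs through $E_v$, so with high probability
$$\prod_{e\in E_v}r_e\le n^k\,\frac{p_{[k]}}{p_{[k]\setminus E_v}}.$$

Now condition on the seeds outside $E_v$. The signals of the other clusters become constants, and subtracting their contribution from $Y$ does not change the last ratio. We may therefore assume that $E_v=[k]$ and $\|X\|^2\le nP$. It suffices to prove, for every $\zeta>0$, that with high probability
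$$\log\frac w{p_\emptyset}\le n(C_v+\zeta).\tag{10}$$
This statement does not depend on the numbering of the seeds.

**Step 2: ordering the seeds.** Let $\mathcal T$ be the family of sets $T$ that contain all seeds of infinite rate. It is closed under unions and intersections. For $T\in\mathcal T$, the function $F_T$ is finite, continuous and concave on the compact convex set $\mathcal K_v$. By the minimax theorem,
$$C_v=\min_\mu\max_{\mathbf K\in\mathcal K_v}\sum_{T\in\mathcal T}\mu_TF_T(\mathbf K),$$
where $\mu$ runs over the distributions on $\mathcal T$.

Among the minimizers, choose one that maximizes $\sum_T\mu_T|T|^2$. Suppose that its support contains incomparable sets $T,T'$, and move equal mass from them to $T\cap T'$ and $T\cup T'$. The result is still a minimizer, because $T\mapsto F_T(\mathbf K)$ is submodular. But $\sum_T\mu_T|T|^2$ has increased, a contradiction.

The support is therefore a chain. Number the seeds so that each of its members has the form $T_e=\{e+1,\dots,k\}$ with $0\le e\le k$. Then
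$$\min_{0\le e\le k}F_{T_e}(\mathbf K)\le C_v\qquad\text{for all }\mathbf K\in\mathcal K_v.\tag{11}$$

**Step 3: an empirical covariance for each seed.** For $0\le e\le k$, put
$$\Sigma_e=\mathbb E[X^{\mathsf T}X\mid S_{[e]}],\qquad t_e=n^{(e+1)/(k+2)}.$$
The $n\times n$ matrix $\Sigma_e$ has trace at most $nP$. Let $\Pi_e$ be the orthogonal projection onto the span of all eigenvectors of $\Sigma_l$ with eigenvalue greater than $t_l$, for $0\le l\le e$. Then $\Pi_e$ is a function of $S_{[e]}$, and its rank $d_e$ is $O(n^{1-1/(k+2)})$.

For $e\geq1$, the projection $\Delta_e=\Pi_e-\Pi_{e-1}$ has rank at most $nP/t_e$. Every unit vector $z$ in its range satisfies $z^{\mathsf T}\Sigma_{e-1}z\le t_{e-1}$. If $a\notin A_e$, then $X_a$ does not depend on $S_e$, so
$$\mathbb E[X_a^{\mathsf T}X_a\mid S_{[e]}]=\mathbb E[X_a^{\mathsf T}X_a\mid S_{[e-1]}]\preceq\Sigma_{e-1}.$$
It follows that
$$\mathbb E\|X_a\Delta_e\|^2\le\mathbb E\operatorname{tr}(\Delta_e\Sigma_{e-1})\le\frac{t_{e-1}}{t_e}\,nP=o(n)\qquad(a\notin A_e).\tag{12}$$
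Also, $\Sigma_k=X^{\mathsf T}X$ has rank at most $N_T$, so
$$\|X(\mathbf I-\Pi_k)\|^2\le N_Tt_k=o(n).\tag{13}$$

Let $D_e$ be $X\Delta_e$ with the rows of the encoders outside $A_e$ set to zero, and put $K_e=D_eD_e^{\mathsf T}/n$. The projections $\Delta_e$ are mutually orthogonal, so the random family $\mathbf K=(K_e)$ always lies in $\mathcal K_v$. By (12) and (13), for $0\le e\le k$,
$$Q_e:=\frac1nX(\mathbf I-\Pi_e)X^{\mathsf T}=K(T_e)+o(1)\quad\text{in probability}.\tag{14}$$

**Step 4: comparison with Gaussian densities.** Take a finite net of $\{Q\succeq0:\operatorname{tr}Q\le P\}$ that does not depend on $n$. For a net point $Q$, define a conditional density $q_{e,Q}(y|s_{[e]})$ as follows. In an orthonormal basis of $\mathbb R^n$ adapted to $\Pi_e$, the columns of $y$ are independent centered Gaussian vectors. The $d_e$ columns in the range of $\Pi_e$ have covariance $n\mathbf I$, and the others have covariance $\Omega=\mathbf I+HQH^{\mathsf T}$.

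Since $\mathbb E[q_{e,Q}/p_{[e]}]=1$, with high probability we have $q_{e,Q}\le n\,p_{[e]}$ for all $e$ and all net points simultaneously. Direct calculation gives
$$2\ln\frac w{q_{e,Q}}=d_eN_R\ln n+(n-d_e)\ln\det\Omega+\frac{\|Y\Pi_e\|^2}n+\operatorname{tr}\big(\Omega^{-1}Y(\mathbf I-\Pi_e)Y^{\mathsf T}\big)-\|\Xi\|^2.$$
The first and third terms are $o(n)$ in probability. The noise is independent of the seeds, so Chebyshev's inequality, applied conditionally on the seeds, gives
$$\tfrac1nY(\mathbf I-\Pi_e)Y^{\mathsf T}=\mathbf I+HQ_eH^{\mathsf T}+o(1),\qquad\tfrac1n\|\Xi\|^2=N_R+o(1)$$
in probability. Choose $Q$ to be the net point nearest to $Q_e$. If the net is fine enough, then (14) shows that with high probability
$$\log\frac w{p_{[e]}}\le n\big(\psi(K(T_e))+\zeta\big)\qquad\text{for all }0\le e\le k.\tag{15}$$

**Step 5: the seed rates.** If $\rho([e])<\infty$, then $S_{[e]}$ is uniform on at most $2^{n\rho([e])}$ values, so $p_{[e]}\le2^{n\rho([e])}p_\emptyset$. Together with (15) and (11), this gives, with high probability,
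$$\log\frac w{p_\emptyset}\le n\Big(\min_{0\le e\le k}F_{T_e}(\mathbf K)+\zeta\Big)\le n(C_v+\zeta).$$
This is (10). All estimates depend on the input only through the energy bound, so they hold uniformly. ∎
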